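\documentclass[a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\gc}[1]{\abs{G_{#1}}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\type}{type}

\title{The reach of sum-of-squares proofs\\ of group-theoretic entropy inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-1cm}

\begin{abstract}
Nieuwboer and Pathirana (arXiv, 2026) derived the group-theoretic Zhang--Yeung inequality from counting and the positivity of averaging operators, with no apparent use of the copy lemma.
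We ask whether arguments of this kind can prove entropy inequalities that the copy lemma cannot.
Up to taking limits, the answer is no.
If a linear entropy inequality has a sum-of-squares proof in the numbers of finite configurations of cosets, of a degree independent of the group, then it is a limit of inequalities proved by the copy lemma.
For sum-of-squares proofs that involve only traces of products of averaging operators, the converse fails.
Such proofs are valid in every table algebra, while some ten-variable consequence of the copy lemma is false in a table algebra of dimension~$92$.
\end{abstract}

\section{Introduction}

A linear entropy inequality is a relation
\begin{equation}\label{eq:linear}
  \ell(h)=\sum_{I\subseteq[n]} c_I\,h(I)\ge 0
\end{equation}
that holds whenever $h(I)=H(X_I)$ are the joint entropies of finite-valued random variables $X_1,\dots,X_n$.
Given subgroups $G_1,\dots,G_n$ of a finite group~$G$, put $G_I=\bigcap_{i\in I}G_i$ and $G_\emptyset=G$.
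By a theorem of Chan and Yeung~\cite{CY02}, \eqref{eq:linear} is valid exactly when
\begin{equation}\label{eq:mult}
  \prod_{I\subseteq[n]}[G:G_I]^{c_I}\ge 1
\end{equation}
for all such families.
The first example that does not follow from Shannon's inequalities is due to Zhang and Yeung~\cite{ZY98}, and its group form is
\[
  \gc{34}^3\gc{13}^3\gc{14}^3\gc{23}\gc{24}
  \le
  \gc{1}\gc{3}^2\gc{4}^2\gc{12}\gc{134}^4\gc{234}.
  \tag{G-ZY}\label{eq:GZY}
\]
The standard source of such inequalities is the \emph{copy lemma}~\cite{ZY98,DFZ11}.
One keeps some variables fixed, adjoins a conditionally independent copy of the others, and applies Shannon's inequalities to the enlarged family.
We call a derivation with finitely many such steps a \emph{copy proof}.

Nieuwboer and Pathirana~\cite{NP26} recently proved~\eqref{eq:GZY} in another way.
They estimate traces of products of the averaging operators $\Phi_H=\abs{H}^{-1}\sum_{g\in H}g$ on~$\CC[G]$, using fiber counting and positive semidefiniteness.
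They observe that no copy construction is visible in their argument, and express the hope that it will lead to new inequalities.
This raises a question: \emph{can counting and positivity prove an inequality that is out of reach of the copy lemma?}
There is a reason to think that they might.
Positivity applies to linear combinations with arbitrary signs, and the resulting cancellations have no evident meaning for entropies.

To make the question precise, we consider three kinds of proof, all defined in Section~\ref{sec:prelim}.
A \emph{trace proof} uses the tools of~\cite{NP26} for products of averaging operators of any bounded length.
Such a trace counts cyclic configurations of cosets.
A \emph{sum-of-squares proof} may count all configurations of cosets up to a bounded size, which is measured by its degree.
It may use the transitivity of~$G$ on each $G/G_I$, and the positive semidefiniteness of all Gram matrices formed by these counts.
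This is the analogue for cosets of the flag algebra method~\cite{FLS07,Raz07}.
A \emph{Cauchy--Schwarz proof} is one that uses only the $2\times2$ principal minors of these matrices.
Every inequality with a trace proof has a sum-of-squares proof.

\begin{theorem}\label{thm:main}
Let $d\ge n$.
An inequality $\ell(h)\ge0$ has a sum-of-squares proof of degree~$d$ if and only if it has a Cauchy--Schwarz proof of degree~$d$.
In that case, for every $\varepsilon>0$, the inequality
\[
  \ell(h)+\varepsilon\,h([n])\ge0
\]
has a copy proof.
\end{theorem}

Thus sums of squares of all degrees, taken together, do not improve the outer bound on the entropy cone given by the iterated copy lemma.
Trace proofs give a strictly worse bound.
To see this we use \emph{table algebras}, which generalize group algebras by allowing non-negative structure constants.
The role of subgroups is then played by closed subsets (Section~\ref{sec:table}).

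\begin{theorem}\label{thm:table}
Every inequality with a trace proof, and in particular~\eqref{eq:GZY}, holds for the orders of closed subsets of every table algebra.
There is an inequality in ten variables that has a copy proof and fails in a commutative table algebra of dimension~$92$.
This inequality is therefore not a limit of inequalities with trace proofs.
\end{theorem}

For example, \eqref{eq:GZY} holds for the Frobenius--Perron dimensions of fusion subcategories of a fusion category.

Other techniques have been compared with the copy lemma before.
Kaced~\cite{Kac13} treats the Ahlswede--K\"orner lemma, and Csirmaz~\cite{Csi25} also treats the maximum entropy method.
Cheng et al.~\cite{CYS26} prove the Zhang--Yeung inequality by convexity, by optimal transport and by H\"older's inequality, and they identify the copy variable in the first of these proofs.
We know of no such comparison for operator positivity or sums of squares.

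Closest to our method is the work of Blekherman, Raymond, Singh and Thomas~\cite[Thm.~4.12]{BRST22}.
They showed that, for binomial inequalities between graph densities, sums of squares reduce to $2\times2$ minors, and we use their idea of passing to exponents.
Counts of cosets satisfy many more exact identities than graph densities do, and these force many minors to vanish.
Our main technical step, Lemma~\ref{lem:strict}, is a perturbation that preserves all these identities and makes all the remaining $2\times2$ principal minors positive.
The use of conditionally independent copies to bound homomorphism counts is familiar from~\cite{KR11,Sze14}.
In Lemma~\ref{lem:copytrop} we carry it out for abstract polymatroids, while keeping the same identities.
The algebra in Theorem~\ref{thm:table} comes from the constructions of Prenowitz~\cite{Pre43} and Lyndon~\cite{Lyn61}.

Theorem~\ref{thm:main} does not cover arguments whose degree grows with~$G$, or arguments that use divisibility or further subgroups such as $\langle G_1,G_2\rangle$.
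We do not know whether $\varepsilon$ can be removed, nor whether every inequality with a copy proof has a sum-of-squares proof.

\section{Preliminaries}\label{sec:prelim}

We begin with the copy lemma, in the language of self-adhesive polymatroids~\cite{Mat07}.
A \emph{polymatroid} on a finite set~$E$ is a monotone submodular function $f\colon2^E\to\RR$ with $f(\emptyset)=0$.
We use the usual notation for entropy and mutual information for polymatroids as well.
For $S\subseteq E$, let $E'$ be a second copy of~$E$ that shares exactly the elements of~$S$ with~$E$.
A \emph{copy of $f$ over~$S$} is a polymatroid on $E\cup E'$ that equals~$f$ on both $E$ and~$E'$ and satisfies $I(E:E'\mid S)=0$.

Let $\cC_0$ be the class of all polymatroids.
Let $\cC_{k+1}$ consist of those that have, over every subset of their ground set, a copy in~$\cC_k$.
These classes decrease with~$k$, and we put $\cC=\bigcap_k\cC_k$.
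On a fixed ground set, $\cC_{k+1}$ is a finite intersection of projections of linear sections of~$\cC_k$, so by induction it is a polyhedral cone.
The copy lemma shows that entropic vectors belong to~$\cC$.
An inequality \emph{has a copy proof} if it holds on some~$\cC_k$.
By linear programming duality, this means that it follows from Shannon's inequalities and finitely many applications of the copy lemma.

\begin{lemma}\label{lem:compact}
Every $f\in\cC$ has a copy in~$\cC$ over every subset.
If $\ell(h)\ge0$ for all $h\in\cC$ on~$[n]$, then $\ell(h)+\varepsilon h([n])\ge0$ has a copy proof for every $\varepsilon>0$.
\end{lemma}
\begin{proof}
The copies of $f$ over~$S$ that lie in~$\cC_k$ form a decreasing sequence of non-empty compact sets, which gives the first claim.
For the second, the compact sets $\{h\in\cC_k: h([n])=1,\ \ell(h)\le-\varepsilon\}$ decrease and have empty intersection.
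Hence one of them is empty.
\end{proof}

Next we describe configurations of cosets.
A \emph{complex}~$F$ is a finite simplicial complex whose vertices have types in~$[n]$, such that the vertices of a face have distinct types.
The empty set is a face.
We write $F[Q]$ for the subcomplex induced on $Q\subseteq V(F)$, and $\Delta_I$ for the full simplex with set of types~$I$.
A face is identified with the full simplex on it, and paths are taken in the $1$-skeleton.
A \emph{homomorphism} is a map of vertices that preserves types and sends faces to faces.

The coset complex of $G_1,\dots,G_n\le G$ has $G/G_i$ as its set of vertices of type~$i$, and its faces are the sets $\{gG_i:i\in I\}$.
Let $N(F)\ge1$ be the number of homomorphisms from~$F$ to the coset complex.
Then $N(\Delta_I)=[G:G_I]$, and $N$ has two further properties.

First, write $F=F_1\cup_\sigma F_2$ if $F$ is the union of two subcomplexes whose intersection is a single face~$\sigma$, possibly empty.
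The group acts transitively on the faces with a given set of types.
So every homomorphism from~$\sigma$ has exactly $N(F_i)/N(\sigma)$ extensions to~$F_i$, and we obtain
\[
  N(F)\,N(\sigma)=N(F_1)\,N(F_2),\qquad N(\Delta_\emptyset)=1.
  \tag{G}\label{eq:G}
\]

Second, a \emph{labelled complex}~$u$ is a complex with a map $[k]\to V(u)$, which need not be injective.
Two labelled complexes are \emph{compatible} if they have the same number of labels and corresponding labels have the same type.
Their product~$uv$ is obtained from the disjoint union by identifying vertices that carry the same label.
If $N_u(x)$ counts the homomorphisms from~$u$ that send the labels to the tuple~$x$, then $N(uv)=\sum_xN_u(x)N_v(x)$.
Hence, for every finite family of pairwise compatible labelled complexes,
\[
  \bigl(N(uv)\bigr)_{u,v}\succeq0 .
  \tag{P}\label{eq:P}
\]

Fix $d\ge n$, and call a labelled complex \emph{small} if it has at most $d$ vertices and at most $d$ labels.
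All functions on complexes are assumed to be invariant under isomorphism.
A \emph{pseudo-count of degree~$d$} is a positive function~$N$ on the complexes with at most $2d$ vertices that satisfies~\eqref{eq:G}, and satisfies~\eqref{eq:P} for families of small labelled complexes.
We say that \eqref{eq:linear} has a \emph{sum-of-squares proof of degree~$d$} if
\[
  \inf_N\ \prod_I N(\Delta_I)^{c_I}>0,
\]
where $N$ runs over these pseudo-counts.
As with the sos-testable inequalities of~\cite{BRST22}, any deduction about real numbers from these instances of \eqref{eq:G} and~\eqref{eq:P} is allowed.
We also allow the loss of a constant factor in~\eqref{eq:mult}, since direct powers of~$G$ remove it.

A real function~$t$ on the same complexes is \emph{additive} if $e^t$ satisfies~\eqref{eq:G}.
It is a \emph{tropical count of degree~$d$} if it is additive and
\[
  D_t(u,v):=t(uu)+t(vv)-2t(uv)\ge0
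\]
for all small compatible $u,v$.
We write $\ell(t)=\sum_Ic_I\,t(\Delta_I)$, and say that \eqref{eq:linear} has a \emph{Cauchy--Schwarz proof of degree~$d$} if $\ell(t)\ge0$ for all these~$t$.
By Farkas' lemma, \eqref{eq:mult} is then a product of powers of identities~\eqref{eq:G} and inequalities $N(uv)^2\le N(uu)N(vv)$.

Finally, we turn to traces.
A \emph{word} is a formal product $w=\Phi_{I_1}\cdots\Phi_{I_k}$ with $I_j\subseteq[n]$, and $w^*$ denotes its reverse.
A \emph{trace system of length~$m$} assigns a number $\Tr[w]>0$ to each non-empty word with at most $2m$ letters.
It must be invariant under reversal and cyclic shifts and have $\Tr[\Phi_\emptyset]=1$.
With $h(I)=\log\Tr[\Phi_I]$, it must also satisfy the following rules whenever their terms are defined.
\begin{itemize}
\item[(T1)] $\Tr[\Phi_I\Phi_Jw]=\Tr[\Phi_Iw]$ if $I\subseteq J$.
\item[(T2)] $\Tr[\Phi_Lw]\ge e^{h(L)+h(I\cup J)-h(I)-h(J)}\,\Tr[\Phi_I\Phi_Jw]$ if $L\subseteq I\cap J$.
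\item[(T3)] The matrix $(\Tr[vw^*])_{v,w}$, indexed by non-empty words with at most $m$ letters, is positive semidefinite.
\end{itemize}
In (T1) and (T2) the word~$w$ may be empty.
For averaging operators, (T2) expresses that multiplication maps $G_I\times G_J$ into~$G_L$ with fibers of size at most $\gc{I\cup J}$.
We say that \eqref{eq:linear} has a \emph{trace proof} if, for some~$m$, it holds for all trace systems of length~$m$.

\begin{lemma}\label{lem:tracesos}
An inequality with a trace proof has a sum-of-squares proof.
\end{lemma}
\begin{proof}
Let $N$ be a pseudo-count whose degree is large in terms of $m$ and~$n$.
We construct a trace system of length~$m$ with $\Tr[\Phi_I]=N(\Delta_I)$.

Suppose first that a homomorphism $F\to F'$ is surjective on vertices.
Label all vertices of $u=F$, and transfer the labels to $v=F'$.
Then $uu=F$ and $uv=vv=F'$, so \eqref{eq:P} gives
\begin{equation}\label{eq:mono}
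  N(F')\le N(F).
\end{equation}

For $w=\Phi_{I_1}\cdots\Phi_{I_k}$, take copies $\sigma_0,\dots,\sigma_k$ of~$\Delta_{[n]}$ and glue $\sigma_{j-1}$ to~$\sigma_j$ along the types in~$I_j$.
Let $u_w$ be the result, labelled by the vertices of $\sigma_0$ and~$\sigma_k$.
Let $C_w$ be obtained from it by identifying $\sigma_0$ with~$\sigma_k$, and define
\[
  \Tr[w]=N(C_w)\prod_{j=1}^k\frac{N(\Delta_{I_j})}{N(\Delta_{[n]})}.
\]
For a group, this is the trace of the product of averaging operators.
The symmetries and the values on single letters are clear.
Rule (T3) follows from~\eqref{eq:P}, because $u_vu_w=C_{vw^*}$.

In $C_{\Phi_I\Phi_Jw}$, consider the simplex between the letters $\Phi_I$ and~$\Phi_J$.
Let $\tau$ be its face with types $I\cup J$.
Its remaining vertices lie in no other simplex, and the other simplices form the complex $K=C_{\Phi_{I\cap J}w}$.
By~\eqref{eq:G},
\[
  N(C_{\Phi_I\Phi_Jw})=N(K\cup\tau)\,\frac{N(\Delta_{[n]})}{N(\Delta_{I\cup J})}.
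\]
If $I\subseteq J$, then $\tau$ is already a face of~$K$, and we obtain~(T1).
If $L\subseteq I\cap J$, then the natural homomorphism $C_{\Phi_Lw}\to K\cup\tau$ is surjective on vertices, and \eqref{eq:mono} gives~(T2).
\end{proof}

The next lemma is the argument of~\cite{NP26}, rewritten to show that it fits these definitions.

\begin{lemma}\label{lem:zy}
The Zhang--Yeung inequality has a trace proof.
\end{lemma}
\begin{proof}
Take a trace system of length~$3$.
For $I\subseteq J$, the $2\times2$ minor of~(T3) for the words $\Phi_J\Phi_K\Phi_M$ and $\Phi_I\Phi_K\Phi_M$, together with~(T1), gives
\[
  \Tr[\Phi_J\Phi_K\Phi_M\Phi_K]\ge\Tr[\Phi_I\Phi_K\Phi_M\Phi_K].
\]
Put $\rho_{ij}=e^{-I(i:j)}$ and $\rho_{ij|k}=e^{-I(i:j\mid k)}$, computed from~$h$.
The last inequality, (T1) and~(T2) yield
\begin{align*}
1=\Tr[\Phi_\emptyset\Phi_4\Phi_3]
 &\ge\rho_{12}\,\rho_{34|1}\,\rho_{34|2}\Tr[\Phi_{13}\Phi_{14}\Phi_{23}\Phi_{24}\Phi_4\Phi_3]\\
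 &=\rho_{12}\,\rho_{34|1}\,\rho_{34|2}\Tr[\Phi_{14}\Phi_{23}\Phi_4\Phi_3],\\
\Tr[\Phi_{14}\Phi_{23}\Phi_4\Phi_3]
 &\ge\rho_{13|4}\Tr[\Phi_{14}\Phi_{23}\Phi_{14}\Phi_3]
 \ge\rho_{13|4}\Tr[\Phi_{14}\Phi_3\Phi_4\Phi_3],\\
\Tr[\Phi_{14}\Phi_3\Phi_4\Phi_3]
 &\ge\rho_{14|3}^2\Tr[\Phi_{14}\Phi_{13}\Phi_4\Phi_{13}]
 \ge\rho_{14|3}^2\Tr[\Phi_1\Phi_4]\ge\rho_{14|3}^2/\rho_{14}.
\end{align*}
The final step is (T2) with $L=\{1\}$ and $I=J=\{1,4\}$.
Altogether,
\[
  I(1:4)\le I(1:2)+I(3:4\mid1)+I(3:4\mid2)+I(1:3\mid4)+2I(1:4\mid3),
\]
which becomes~\eqref{eq:GZY} for $h(I)=\log[G:G_I]$.
\end{proof}

\section{The proof of the main theorem}

We first identify the minors that are forced to vanish.
Call a labelled complex \emph{reduced} if, for every face~$\sigma$, each vertex outside~$\sigma$ is joined to a labelled vertex by a path that avoids~$\sigma$.
If $u$ is not reduced, then $u=u_1\cup_\sigma u_2$, where $u_1$ contains all the labels and has fewer vertices than~$u$.
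For every compatible~$v$ we then have $uv=(u_1v)\cup_\sigma u_2$.
Repeating this, we find a reduced~$u^\circ$ such that every additive~$t$ satisfies
\begin{equation}\label{eq:prune}
  t(uv)=t(u^\circ v)+\kappa_t(u),
\end{equation}
where $\kappa_t(u)$ does not depend on~$v$.
In particular, $D_t(u,v)=0$ whenever $u^\circ$ and $v^\circ$ are isomorphic as labelled complexes.
There are no other forced equalities.

\begin{lemma}\label{lem:strict}
For every~$d$ there is an additive function~$s$ such that $D_s(u,v)>0$ for all small, reduced, compatible $u,v$ that are not isomorphic as labelled complexes.
\end{lemma}
\begin{proof}
Call a non-empty complex \emph{irreducible} if deleting the vertices of any one face leaves it connected or empty.
Define the \emph{size} of a complex~$P$ with at most $2d$ vertices by
\[
  \|P\|=2^{2d}\,\abs{V(P)}-\#\{\text{faces of }P\}.
\]
A complex has smaller size than another if it has fewer vertices, or equally many vertices and more faces.
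Let $Y$ be the disjoint union of all complexes with at most $d$ vertices, one from each isomorphism class.
For $\theta>0$, put $a(P)=\theta^{\|P\|}\hom(P,Y)$ if $P$ is irreducible, and $a(P)=0$ otherwise.
Consider
\[
  s_1(F)=\abs{V(F)},\qquad
  s_2(F)=-\#\{\text{non-empty faces of }F\},\qquad
  s_3(F)=\sum_{Q\subseteq V(F)}a(F[Q]).
\]
The first two functions are clearly additive.
So is the third, because an irreducible induced subcomplex of $F_1\cup_\sigma F_2$ lies in $F_1$ or in~$F_2$.

Fix $u,v$ as in the statement.
We show that, for small~$\theta$, the triple $(D_{s_1},D_{s_2},D_{s_3})$ at $(u,v)$ is non-zero and its first non-zero entry is positive.
As there are only finitely many pairs $u,v$, we can then take $s=s_1+\eta s_2+\eta^2s_3$, choosing first~$\theta$ and then $\eta>0$ small enough.

\smallskip
\emph{Step 1: the labelled vertices.}
Let $\pi_u$ be the partition of the labels according to the vertex of~$u$ that carries them.
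Then $D_{s_1}(u,v)=\abs{\pi_u}+\abs{\pi_v}-2\abs{\pi_u\vee\pi_v}$, where $\pi_u\vee\pi_v$ is the finest common coarsening.
This is positive if $\pi_u\ne\pi_v$, and zero otherwise.
In the latter case $u$ and~$v$ have the same set~$S$ of labelled vertices, and $D_{s_2}(u,v)$ is the number of faces that belong to exactly one of $u[S]$ and~$v[S]$.
It remains to prove that $D_{s_3}(u,v)>0$ when $u[S]=v[S]=:\Sigma$.

\smallskip
\emph{Step 2: a quadratic form.}
For $T\subseteq S$, a \emph{piece on~$T$} is a complex~$p$ with vertex set $T\sqcup U(p)$, where $U(p)\ne\emptyset$ and $p[T]=\Sigma[T]$.
We regard $T$ as its set of labelled vertices, and consider pieces up to isomorphisms that fix~$T$ pointwise.
Let $m_u(p)$ be the number of sets $U\subseteq V(u)\setminus S$ with $u[T\cup U]\cong p$, and put $\mu(p)=m_u(p)-m_v(p)$.
In $D_{s_3}(u,v)$, the sets~$Q$ that miss the unlabelled part of one of the two factors cancel.
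The others give
\begin{equation}\label{eq:form}
  D_{s_3}(u,v)=\sum_{T\subseteq S}\ \sum_{p,p'\text{ on }T}a(pp')\,\mu(p)\,\mu(p').
\end{equation}
Only reduced pieces contribute, since a face of~$p$ that cuts a vertex off from~$T$ also cuts it off from~$U(p')$.
Define the \emph{weight} of~$p$ to be~$\|pp\|$, and note that $\|pp'\|$ is the average of the weights of $p$ and~$p'$.

Some reduced piece has $\mu(p)\ne0$.
Indeed, suppose that $\abs{V(u)}\ge\abs{V(v)}$.
Since $u\not\cong v$, the complex~$u$ is then a reduced piece on~$S$ with $\mu(u)=1$.
Let $\nu$ be the least weight of a reduced piece with $\mu(p)\ne0$, and call the reduced pieces of weight~$\nu$ with $\mu(p)\neq0$ \emph{minimal}.

\smallskip
\emph{Step 3: the shape of a minimal piece.}
Let $p$ be a minimal piece on~$T$.
We claim that every vertex of~$T$ has a neighbor in~$U(p)$, and that $U(p)$ is connected.

Suppose that $y\in T$ has no neighbor in~$U(p)$, and let $p_0$ be the piece on $T\setminus\{y\}$ obtained by deleting~$y$.
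It is reduced, because a path from~$U(p)$ that stops at its first labelled vertex does not meet~$y$.
We have $\mu(p_0)=\sum_r\mu(r)$, where $r$ runs over the pieces on~$T$ that give~$p_0$ when $y$ is deleted.
Each~$r$ is reduced, since the required paths exist in the induced subcomplex~$p_0$.
Each $r\ne p$ has the same number of vertices as~$p$ and more faces.
By minimality, $\mu(p_0)=0$ and $\mu(r)=0$ for $r\ne p$.
Hence $\mu(p)=0$, a contradiction.

Suppose next that $U(p)$ splits into non-empty sets $U_1,U_2$ with no edge between them.
The pieces $p_i=p[T\cup U_i]$ are reduced, again by stopping paths at their first labelled vertex.
Counting pairs of sets according to their union gives
\[
  m_u(p_1)\,m_u(p_2)=\sum_{r\text{ on }T}\gamma(r)\,m_u(r),
\]
where $\gamma(r)$ is the number of ways to write $U(r)=U_1'\cup U_2'$ with $r[T\cup U_i']\cong p_i$.
The same identity holds for~$v$.
If $\gamma(r)>0$, then $r$ is reduced, because each of its vertices lies in an induced copy of $p_1$ or~$p_2$.
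If moreover $r\ne p$, then $r$ has fewer vertices than~$p$, or equally many vertices and more faces.
So $\mu$ vanishes on $p_1$, on~$p_2$ and on all these $r\ne p$.
Subtracting the two identities gives $\gamma(p)\mu(p)=0$, although $\gamma(p)>0$.
This proves the claim.

It follows that $pp'$ is irreducible for any two minimal pieces on~$T$.
Indeed, a face~$\sigma$ of~$pp'$ lies in one factor, say~$p$.
The set $U(p')\cup(T\setminus\sigma)$ is connected by the claim.
Since $p$ is reduced, each vertex of $U(p)\setminus\sigma$ is joined to this set by a path avoiding~$\sigma$.

\smallskip
\emph{Step 4: the leading coefficient.}
By Steps 2 and~3, the polynomial~\eqref{eq:form} in~$\theta$ has no term of degree below~$\nu$, and the coefficient of~$\theta^\nu$ is
\[
  \sum_{T\subseteq S}\ \sum_{x\colon T\to V(Y)}
  \Bigl(\sum_{p\text{ minimal on }T}\mu(p)\hom_x(p,Y)\Bigr)^2 .
\]
Here $\hom_x$ counts the homomorphisms that extend~$x$.
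We show that this coefficient is positive, by an argument going back to Lov\'asz~\cite{Lov67}.

Suppose that it vanishes, and fix a minimal piece~$p'$, say on~$T$.
The set~$T$ is non-empty because $p'$ is reduced, and all minimal pieces are connected by Step~3.
For each $U\subseteq U(p')$, the complex $p'[T\cup U]$ is a summand of~$Y$.
Taking for~$x$ the inclusion of~$T$ in this summand, we obtain
\[
  \sum_{p\text{ minimal on }T}\mu(p)\hom_{\mathrm{id}}\bigl(p,p'[T\cup U]\bigr)=0.
\]
By inclusion--exclusion over~$U$, the same relation holds for the numbers of homomorphisms $p\to p'$ that fix~$T$ and are surjective on vertices.
Minimal pieces on~$T$ have equally many vertices and equally many faces, so any such homomorphism is an isomorphism.
We conclude that $\mu(p')=0$, a contradiction.
Hence $D_{s_3}(u,v)>0$ for small~$\theta$.
\end{proof}

The second ingredient turns a polymatroid that survives all copy steps into a tropical count.

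\begin{lemma}\label{lem:copytrop}
Let $h\in\cC$ be a polymatroid on~$[n]$.
There is a function~$t$ on all complexes that is a tropical count of every degree and has $t(\Delta_I)=h(I)$ for all~$I$.
\end{lemma}
\begin{proof}
An \emph{embedding} of a polymatroid~$f$ in a polymatroid~$g$ is a map~$\pi$ between their ground sets with $g(\pi(A))=f(A)$ for all~$A$.
It need not be injective.
Let $f\in\cC$ be given with an embedding~$\iota$ of $h$ in~$f$.
An \emph{$f$-realization} of a complex~$F$ consists of a polymatroid $g\in\cC$ and a map~$x$ from $V(F)$ to its ground set, with the following property.
For each face~$\sigma$ there is an embedding~$\pi_\sigma$ of $f$ in~$g$ such that
\[
  x(y)=\pi_\sigma(\iota(\type y))\qquad\text{for all }y\in\sigma.
\]
The \emph{value} of the realization is $g(x(V(F)))$, and $t_f(F)$ is the supremum of all values.
Taking $g=f$ and $x=\iota\circ\type$ shows that realizations exist.
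Clearly $0\le t_f(F)\le\abs{V(F)}\,h([n])$ and $t_f(\Delta_I)=h(I)$.

Consider a realization $(g,x)$ of~$uv$.
Let $A$, $B$ and $S\subseteq A\cap B$ be the images of the vertices of~$u$, the vertices of~$v$, and the labelled vertices.
By Lemma~\ref{lem:compact}, $g$ has a copy over~$S$ that lies in~$\cC$.
Placing one factor in each half of this copy realizes $uu$ with value $2g(A)-g(S)$, and $vv$ with value $2g(B)-g(S)$.
Since $g(A)+g(B)-g(S)\ge g(A\cup B)$, we obtain
\begin{equation}\label{eq:cs}
  t_f(uu)+t_f(vv)\ge2t_f(uv).
\end{equation}
If $F=F_1\cup_\sigma F_2$, then restricting a realization and using submodularity gives
\begin{equation}\label{eq:sub}
  t_f(F)+t_f(\sigma)\le t_f(F_1)+t_f(F_2).
\end{equation}

The reverse of~\eqref{eq:sub} is not immediate, because good realizations of $F_1$ and~$F_2$ may lie in different polymatroids.
We obtain it by enlarging~$f$.
List all decompositions $F=F_1\cup_\sigma F_2$, up to isomorphism, in a sequence that contains each of them infinitely often.
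Start with $f_1=h$ and $\iota_1=\mathrm{id}$.
At stage~$j$, take the $j$-th decomposition and an $f_j$-realization $(g,x)$ of~$F_2$ with value at least $t_{f_j}(F_2)-1/j$.
Put $f_{j+1}=g$ and $\iota_{j+1}=\pi_\sigma\circ\iota_j$.
By composing embeddings, every $f_{j+1}$-realization is an $f_j$-realization.
So the functions~$t_{f_j}$ decrease to a limit~$t$, which satisfies \eqref{eq:cs}, \eqref{eq:sub} and $t(\Delta_I)=h(I)$.

Keep the notation of stage~$j$.
Let $(g',x')$ be any $f_{j+1}$-realization of~$F_1$, and let $\pi'_\sigma$ be its embedding of $g$ in~$g'$ at the face~$\sigma$.
Then $(g',\pi'_\sigma\circ x)$ is an $f_j$-realization of~$F_2$.
It has the same value as $(g,x)$, and it agrees with~$x'$ on~$\sigma$.
Take a copy of~$g'$ over~$x'(\sigma)$ in~$\cC$, and place $F_1$ in the first half and $F_2$ in the second.
This is an $f_j$-realization of~$F$, and it shows that
\[
  t_{f_j}(F)+t(\sigma)\ge t_{f_{j+1}}(F_1)+t_{f_j}(F_2)-1/j.
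\]
Let $j\to\infty$ along the occurrences of a fixed decomposition.
This gives the reverse of~\eqref{eq:sub} for~$t$, so $t$ is additive.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The logarithm of a pseudo-count is a tropical count.
Hence a Cauchy--Schwarz proof is a sum-of-squares proof of the same degree.

Conversely, suppose that $\ell(t)<0$ for a tropical count~$t$ of degree~$d$.
Take $s$ from Lemma~\ref{lem:strict}, and choose $\delta>0$ so small that $t'=t+\delta s$ has $\ell(t')<0$.
For $\lambda>0$, the function $N_\lambda=e^{\lambda t'}$ satisfies~\eqref{eq:G}.
We claim that it satisfies~\eqref{eq:P} for large~$\lambda$.
By~\eqref{eq:prune},
\[
  N_\lambda(uv)=e^{\lambda\kappa_{t'}(u)}\,N_\lambda(u^\circ v^\circ)\,e^{\lambda\kappa_{t'}(v)},
\]
so it suffices to consider families of pairwise non-isomorphic reduced labelled complexes.
Scale the matrix of such a family to have unit diagonal.
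Its off-diagonal entries are then
\[
  e^{-\lambda D_{t'}(u,v)/2}\le e^{-\lambda\delta D_s(u,v)/2},
\]
so it tends to the identity matrix as $\lambda\to\infty$.
There are finitely many families of this kind, and the claim follows.
Thus $N_\lambda$ is a pseudo-count of degree~$d$ for all large~$\lambda$, while $\prod_IN_\lambda(\Delta_I)^{c_I}=e^{\lambda\ell(t')}\to0$.
So there is no sum-of-squares proof of degree~$d$.

Finally, if the inequality has a Cauchy--Schwarz proof, then Lemma~\ref{lem:copytrop} shows that $\ell(h)\ge0$ for all $h\in\cC$.
Lemma~\ref{lem:compact} completes the proof.
\end{proof}

\section{The proof of the separation}\label{sec:table}

A \emph{table algebra}, in its standard normalization~\cite{Bla09}, is an associative real algebra with a finite basis $B\ni1$ and non-negative structure constants.
It has an anti-involution~$*$ that permutes~$B$, and an algebra homomorphism $x\mapsto\abs{x}$ to~$\RR$ with $\abs{b^*}=\abs{b}>0$ for $b\in B$.
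The coefficient~$\tau$ of the identity is required to satisfy $\tau(bc^*)=\delta_{bc}\abs{b}$ for $b,c\in B$.
It follows that $\tau(xy)=\tau(yx)$ and $\tau(xx^*)\ge0$, and that the coefficient of $c\in B$ in~$x$ is $\tau(c^*x)/\abs{c}$.

A subset $H\subseteq B$ is \emph{closed} if it contains~$1$, is stable under~$*$ and spans a subalgebra.
Its \emph{order} is $\abs{H}=\sum_{b\in H}\abs{b}$, and we write $H^+=\sum_{b\in H}b$.
For a group algebra, these are the subgroups and their orders.
A fusion ring is a table algebra whose basis consists of the elements $\operatorname{FPdim}(X)\,X$ for simple~$X$.
A fusion subcategory then gives a closed subset whose order is its Frobenius--Perron dimension.

\begin{lemma}\label{lem:tabletrace}
Let $B_1,\dots,B_n$ be closed subsets, with intersections~$B_I$ and $B_\emptyset=B$.
Then $\Phi_I=B_I^+/\abs{B_I}$ and $\Tr=\abs{B}\,\tau$ define a trace system of every length, with $\Tr[\Phi_I]=\abs{B}/\abs{B_I}$.
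\end{lemma}
\begin{proof}
Only (T1) and~(T2) need an argument.
Let $H$ be closed.
Every~$x$ in the span of~$H$ has $\tau(xH^+)=\abs{x}$.
So for $b,c\in H$, the coefficient of $c$ in~$bH^+$ is $\tau(c^*bH^+)/\abs{c}=\abs{b}$.
Hence $bH^+=\abs{b}H^+=H^+b$, which gives~(T1).

For (T2), it suffices to show that all coefficients of $z=H^+K^+$ are at most $\abs{H\cap K}$ when $H$ and~$K$ are closed.
Indeed, $\abs{H\cap K}\,L^+-H^+K^+$ then has non-negative coefficients for every closed $L\supseteq H\cup K$, and so does its product with any word.

The coefficient in~$z$ of an element $c\in K$ is $\tau(H^+K^+c^*)/\abs{c}=\tau(H^+K^+)=\abs{H\cap K}$.
Now let $c\in B$ have the largest coefficient in~$z$.
Since $H^+z=\abs{H}z$, this coefficient equals $\tau((H^+c)^*z)/(\abs{H}\abs{c})$.
That is an average, with positive weights, of the coefficients of~$z$ on the support of~$H^+c$, so all of these are maximal.
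This support meets~$K$, because $\tau((H^+c)^*K^+)=\tau(c^*z)>0$.
The maximum is therefore $\abs{H\cap K}$.
\end{proof}

We now realize the rank function of any finite projective plane by closed subsets.
The rank of a set of points is $0$, $1$, $2$ or~$3$, according as it spans the empty set, a point, a line or the plane.

\begin{lemma}\label{lem:plane}Let $\Pi$ be a projective plane of order~$q$.
There is a commutative table algebra of dimension $q^2+q+2$, with a closed subset~$B_p$ for each point~$p$, such that $\abs{B_A}=q^{3-\rk A}$ for every set~$A$ of points.
\end{lemma}
\begin{proof}
Let $B$ consist of~$1$ and an element~$e_l$ for each line~$l$.
Put $e_l^*=e_l$ and $\abs{e_l}=q-1$, and define
\[
  e_l^2=(q-1)\cdot1+(q-2)e_l,\qquad
  e_le_m=\sum_{k\supseteq l\cap m,\ k\ne l,m}e_k\quad(l\ne m).
\]
This product is commutative, and $\abs{\cdot}$ is multiplicative because $q+1$ lines pass through each point.
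The set $B_A=\{1\}\cup\{e_l:l\supseteq A\}$ spans a subalgebra, has order $q^{3-\rk A}$, and equals $\bigcap_{p\in A}B_p$.

It remains to check associativity.
We have $(1+e_l)^2=q(1+e_l)$.
For $m\ne l$, the product $(1+e_l)e_m$ is the sum of the~$e_k$ over the lines $k\ne l$ through $l\cap m$.
With $\Phi_A=B_A^+/\abs{B_A}$, these formulas give $\Phi_l\Phi_A=\Phi_{l\cap A}$ whenever $A$ is a point or a line.
Thus $\Phi_k(\Phi_l\Phi_m)=\Phi_{k\cap l\cap m}$ is symmetric in the three lines.
Since $1$ and the~$\Phi_l$ form a basis, the algebra is associative.
\end{proof}

The copy lemma, on the other hand, forces Desargues' theorem.
Statements of this type were proved by Lindstr\"om~\cite{Lin85} for algebraic matroids and by Yashfe~\cite{Yas25} for almost entropic polymatroids.
The idea is the classical lift to three dimensions.
We include the details to show that three copy steps suffice.

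\begin{lemma}\label{lem:desargues}
A non-Desarguesian projective plane contains a family of ten points whose rank function is not in~$\cC_3$.
\end{lemma}
\begin{proof}
A plane is Desarguesian if and only if its dual is~\cite{HP73}, so the dual of Desargues' axiom fails.
This gives a line~$c$ and two triangles $a_1a_2a_3$ and $b_1b_2b_3$ with no vertex on~$c$.
Corresponding sides $a_ia_j$ and $b_ib_j$ are distinct and meet in a point $c_{ij}$ of~$c$, but the three lines $a_ib_i$ are not concurrent.
Let $o$ be the intersection of $a_1b_1$ and~$a_2b_2$, and let $P$ be the family of the ten points $a_i,b_i,c_{ij},o$.

Suppose that the rank function of~$P$ is in~$\cC_3$.
We take three successive copies and write $H$ for the resulting polymatroid.
From now on, juxtaposition denotes union.
We use the Shannon inequalities
\begin{align}
  I(W:Z)&\ge I(W:X)+I(W:Y)-I(W:XYZ)-I(X:Y\mid Z),\label{eq:s1}\\
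  I(W:X)&\le I(W:X\mid Y)+I(X:Y).\label{eq:s2}
\end{align}

First copy over $C=\{c_{12},c_{13},c_{23}\}$.
Let $Q$ be the new ground set and $b_i'$ the copy of~$b_i$.
Then $H(b_i'\mid P)=1$, and any two of $b_i',b_j',c_{ij}$ determine the third.
So for $A\subseteq P$ and $i\ne j$,
\[
  H(Ab_i')=\rk(A)+1,\qquad H(Ab_i'b_j')=\rk(Ac_{ij})+1,\qquad H(Ab_1'b_2'b_3')=\rk(AC)+1.
\]
Put $L_i=a_ib_i'$ and $M_i=b_ib_i'$.
These formulas give $H(L_i)=2$, $H(L_iL_j)=3$ and $H(L_1L_2L_3)=4$, and likewise for the~$M_i$.
They also give $I(a_i:L_j)=0$ for $i\ne j$, and $I(M_1:L_2)=0$.

Next copy over $L_1L_2$, and let $W$ be the copy of~$L_3$.
Then $I(W:Q)=I(L_3:L_1L_2)=1$ and $I(W:L_1)=I(W:L_2)=1$.
Since $I(L_1:L_2\mid L_3)=0$, inequality~\eqref{eq:s1} gives $I(W:L_3)=1$ as well.
Finally copy over $M_1M_2$, and let $W'$ be the copy of~$M_3$.
The same argument gives $I(W':QW)=I(W':M_i)=1$.
Therefore
\begin{equation}\label{eq:centres}
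  I(W:Q\mid L_i)=I(W':QW\mid M_i)=0\qquad(i=1,2,3).
\end{equation}
By \eqref{eq:s2} and~\eqref{eq:centres}, we have $I(W:a_i)=0$, and hence $H(b_i'\mid a_iW)=0$.
In the same way $I(W:M_1)=0$, and then $I(W':W)=0$.

Let $Z=WW'$.
The chain rule gives $I(Z:Q)=2$.
Suppose that $A\subseteq P$ contains $a_i$ and~$b_i$.
Then $I(Z:Ab_i')=2$ by~\eqref{eq:centres}, while $I(Z:b_i'\mid A)=1$, so $I(Z:A)=1$.
In particular,
\[
  I(Z:a_ib_i)=I(Z:P)=1\qquad(i=1,2,3).
\]
As $I(a_1b_1:a_2b_2\mid o)=0$, inequality~\eqref{eq:s1} now gives $I(Z:o)\ge1$.
But $o$ is not on the line through $a_3$ and~$b_3$, so \eqref{eq:s2} gives $I(Z:o)\le I(Z:o\mid a_3b_3)+I(o:a_3b_3)=0$.
This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:table}]
The first assertion follows from Lemmas~\ref{lem:tabletrace} and~\ref{lem:zy}.
For the second, take a non-Desarguesian plane of order~$9$, such as the Hall plane~\cite{HP73}.
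Lemma~\ref{lem:plane} gives a commutative table algebra of dimension~$92$ in which $\log(\abs{B}/\abs{B_A})=\rk(A)\log9$.
For the ten points of Lemma~\ref{lem:desargues}, this vector lies outside the polyhedral cone~$\cC_3$.
It therefore violates a linear inequality that is valid on~$\cC_3$, and this inequality has a copy proof.
By the first assertion, the same vector satisfies all inequalities with trace proofs, and hence all their limits.
\end{proof}

\end{document}
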